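# Truthful, Envy Free and Efficient Cake Cutting with Quotas Is Egalitarian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ianovski conjectured that the mechanism of Chen, Lai, Parkes and Procaccia is essentially the only fair and efficient way to divide a cake among strategic agents with piecewise uniform preferences. On that domain the conjecture is false. We show that it becomes true once agents may also place quotas on the regions they want and on their total. For any number of agents, and any domain between these quota preferences and the matroidal preferences, every deterministic mechanism that is truthful, envy free and Pareto efficient gives each agent their egalitarian (leximin) utility. No anonymity, neutrality, continuity or non-bossiness is assumed.

The result is stable, and it extends to indivisible goods. On the corresponding matroid rank domains, if each valuation distinguishes boundedly many classes of goods, every deterministic, truthful, EF1 and Pareto efficient mechanism is egalitarian up to an additive constant independent of the number of goods.

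## 1 Introduction

### 1.1 One Way to Cut a Cake

Truthfulness, envy freeness and Pareto efficiency are rarely available together. Piecewise uniform preferences, where each agent simply names the part of the cake they like, are an exception: the mechanism of [CLPP13] has all three properties. Ianovski [Ian12] arrived at the same utilities by another route, as the equilibrium payoffs of a Length Game in which shorter claims are served first. He closed by conjecturing that every envy free, non-wasteful mechanism for strategic agents must agree with these equilibria.

Is there really only one such mechanism? Not if agents can only name what they like. We could cut the cake in half and run the mechanism on each half, and none of the three properties would be lost.

This trick relies on the agents having no way to relate one half to the other. Suppose the cake is a week of time on a telescope. An astronomer may want two hours on either Monday or Friday, three more on Wednesday night, and no more than four in all. We prove that once requests like this are admitted, the trick fails, and so does every other departure from the egalitarian utilities.

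### 1.2 Outline of this Work

Section 2 sets up the framework and Section 3 reviews earlier work. Section 4 describes egalitarian allocations and gives the counterexample to the original conjecture. Section 5 proves the uniqueness theorem. Section 6 draws consequences and extends the theorem to approximate mechanisms and indivisible goods. Section 7 concludes.

#### 1.2.1 Our Contribution

Our main result is Theorem 1. Take $n$ agents and any domain of matroidal valuations that contains the quota valuations with at most $2n$ regions. Among deterministic mechanisms on this domain, truthfulness, envy freeness and Pareto efficiency determine every agent's utility. On piecewise uniform profiles these are the utilities of [CLPP13].

Theorem 2 adds that, for valuations of bounded complexity, violating the three properties by $\varepsilon$ moves the utilities by only $O(\varepsilon)$. It also gives the version for indivisible goods.

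## 2 A Framework for Cake Cutting with Quotas

### 2.1 Preferences

The cake is $[0,1]$ and the set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. A *piece* is a finite union of intervals, and we ignore differences of length zero. We write $|A|$ for the length of a piece, $\overline A$ for its complement, and $\#T$ for the cardinality of a set. We do not normalise utilities, since rescaling them affects none of the three properties.

**Definition 1.** A *quota valuation* is given by disjoint pieces $Q_1,\dots,Q_m$, called *regions*, and numbers $q_1,\dots,q_m,b\ge0$:
$$v(A)=\min\Big(b,\ \sum_{r=1}^m\min(q_r,|A\cap Q_r|)\Big).$$
The special case $v(A)=|A\cap P|$ is the *piecewise uniform* valuation on $P$.

**Definition 2.** A *matroidal valuation* is given by a partition of the cake into pieces $C_1,\dots,C_m$, called *cells*, and a monotone submodular function $f$ on subsets of $\{1,\dots,m\}$ with $f(\emptyset)=0$:
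$$v(A)=\min_{S}\Big(f(S)+\sum_{r\notin S}|A\cap C_r|\Big).\tag{1}$$

These are the divisible counterparts of matroid rank functions. A quota valuation with $m$ regions is matroidal with $m+1$ cells: give the rest of the cake quota zero and put $f(S)=\min(b,\sum_{r\in S}q_r)$.

A piece $A$ is *clean* for $v$ if $v(A)=|A|$. We use the following standard properties [Edm70]. A matroidal valuation is monotone and submodular, and $v(A)\le|A|$. Subpieces of clean pieces are clean. Every piece $A$ contains a clean piece of length $v(A)$.

The *support* $\operatorname{supp}v$ is the union of the cells of positive value. It is the smallest piece containing all clean pieces.

### 2.2 Allocations and Mechanisms

A *profile* is a list $(v_1,\dots,v_n)$ of valuations. An *allocation* is a list $(A_1,\dots,A_n)$ of disjoint pieces, called *portions*, which need not cover the cake. An allocation is:

- *clean* if each $A_k$ is clean for $v_k$;
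- *envy free* if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$;
- *Pareto efficient* if no other allocation is as good for everyone and better for someone.

A *mechanism* on a domain $\mathcal D$ of valuations maps each profile in $\mathcal D^n$ to an allocation. All our mechanisms are thus deterministic. A mechanism is envy free or Pareto efficient if all its allocations are. It is *truthful* if no agent can ever raise their utility by reporting another valuation in $\mathcal D$.

## 3 Literature Review

### 3.1 Truthful Mechanisms

The egalitarian rule for dichotomous preferences goes back to Bogomolnaia and Moulin [BM04]. Chen et al. [CLPP13] introduced it for cakes, and Aziz and Ye [AY14] related their mechanism to that earlier work. For indivisible goods, truthful versions were given in [HPPS20] for binary additive valuations and in [BEF21] for matroid rank valuations. For general piecewise constant preferences, no deterministic truthful mechanism is even proportional [BuST23].

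Bei, Huzhang and Suksompong [BHS20] give a truthful, envy free and Pareto efficient mechanism for two piecewise uniform agents that allocates the whole cake. Its utilities depend on where the valued intervals lie, so it already contradicts the conjecture of [Ian12] when $n=2$.

### 3.2 Uniqueness

The model for results of our kind is Sprumont's theorem [Spr91]: the uniform rule is the only truthful, envy free and efficient way to divide one homogeneous good among agents with single-peaked preferences. Ching [Chi94] weakened the fairness requirement to equal treatment of equals. The theorem has been extended to networks of suppliers [BIM13] and to symmetric convex constraints [Mou17, Che26]. In these characterisations an agent reports a preference over a single quantity.

Less is known when agents report which parts of the resource they want. Maya and Nisan [MN12] characterise truthful non-wasteful mechanisms for two agents whose intervals are aligned with opposite ends of the cake. They transfer the resulting worst-case bounds to general two-agent profiles.

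The closest result to ours is that of Brandl, Suksompong and Teh [BST26]. For indivisible goods with binary additive valuations, they characterise the leximin rule by truthfulness, EF1 and three further axioms. One concerns which goods are allocated. Another is neutrality between goods. The third says that the whole allocation is unchanged when an agent stops approving a good they did not receive, which is a form of *non-bossiness*. We assume neither neutrality nor non-bossiness, and use a richer domain instead.

## 4 Egalitarian Allocations

### 4.1 Tight Sets

Fix a profile of matroidal valuations. A vector $x\ge0$ is *feasible* if it lists the lengths of the portions in some clean allocation. Write $x(T)=\sum_{k\in T}x_k$. The *common cells* are the intersections of one cell from each agent. We need three classical facts.

**Fact 1** (the polymatroid sum theorem [Edm70]). *A vector $x\ge0$ is feasible if and only if*
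$$x(T)\le|X|+\sum_{k\in T}v_k(\overline X)\tag{2}$$
*for all $T\subseteq N$ and all pieces $X$. It suffices to check those $X$ that are unions of common cells. The minimum $\rho(T)$ of the right side is submodular in $T$. An allocation is Pareto efficient if and only if its utilities sum to $\rho(N)$.*

For feasible $x$, call the pair $(T,X)$ *tight* if (2) holds with equality. In that case call the set $T$ tight too. We have:

- **(T1)** If $(T,X)$ and $(T',X')$ are tight, so are $(T\cup T',X\cup X')$ and $(T\cap T',X\cap X')$. This is because the slack in (2) is non-negative and submodular in the pair.
- **(T2)** Let $E$ be a clean allocation with lengths $x$. Then $(T,X)$ is tight if and only if $X\subseteq\bigcup_{k\in T}E_k$ and $v_k(\overline X)=|E_k\setminus X|$ for all $k\in T$. To see this, split each $E_k$ along $X$.
- **(T3)** Suppose $x_i>0$ and every tight set containing $j$ contains $i$. Then moving a sufficiently small amount from $x_i$ to $x_j$ preserves feasibility, as only finitely many inequalities need checking.

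**Fact 2** ([Fuj80]). *There is exactly one feasible vector $e$ such that $\{k:e_k\le t\}$ is tight for every $t$. It is the leximin feasible vector.*

We call $e$ the *egalitarian vector*, and a clean allocation with lengths $e$ an *egalitarian allocation*. On piecewise uniform profiles the mechanism of [CLPP13] is egalitarian. It serves groups of agents in increasing order of portion length, and the groups served up to any point receive all the cake they value.

**Fact 3** (from [Hof52]). *For all $n$ and $\kappa$ there is a positive integer $K$ with the following property. If each valuation has at most $\kappa$ cells and $A$ is a clean allocation, then some egalitarian allocation $E$ satisfies, for every $j$,*
$$|A_j\triangle E_j|\le K\max_k\big||A_k|-e_k\big|.$$

Hoffman's theorem says that a point violating a feasible system of linear inequalities by at most $\delta$ is within $K\delta$ of a solution, where $K$ depends only on the coefficient matrix. Apply it with one variable for each agent's share of each common cell. The system describing egalitarian allocations has one of finitely many matrices, and $A$ violates only the constraints on total lengths. To realise the nearby solution by pieces, first trim the shares that decrease and then enlarge the others.

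### 4.2 Ladders

Given a feasible $x$, call agent $k$ *sated* if $x_k=v_k([0,1])$ and *rationed* otherwise. Let $\lambda_1<\dots<\lambda_p$ be the values that $x$ takes on the rationed agents.

**Definition 3.** A *ladder* for $x$ is a sequence of tight pairs $(T_1,X_1),\dots,(T_p,X_p)$, called *rungs*, that is nested increasingly in both coordinates. Each $T_l$ must contain every rationed agent with $x_k\le\lambda_l$, and no agent with $x_k>\lambda_l$.

**Lemma 1.** *A feasible vector is egalitarian if and only if it has a ladder.*

*Proof.* If $k$ is sated then $(\{k\},\emptyset)$ is tight. Given a ladder, each set $\{k:x_k\le t\}$ is a union of sated singletons and at most one $T_l$. It is therefore tight by (T1).

Conversely, for $x=e$, choose a tight pair for each set $T_l=\{k:e_k\le\lambda_l\}$. Replacing each pair by its union with the earlier ones makes the sequence nested. ∎

From now on, "sated" and "rationed" refer to $e$ unless another vector is named. For $k\in T_p$, let $\ell(k)$ be the first $l$ with $k\in T_l$. A rationed agent $j$ has $e_j=\lambda_{\ell(j)}$.

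Fix a ladder and an egalitarian allocation $E$. A valuation $v'$ *fits* agent $k$ if:

- $E_k$ is clean for $v'$;
- $v'(\overline{X_l})=|E_k\setminus X_l|$ whenever $k\in T_l$;
- $v'([0,1])>e_k$ exactly when $k$ is rationed.

By (T2) and Lemma 1, replacing $v_k$ with a valuation that fits preserves $e$, the set of rationed agents and the ladder. The allocation $E$ remains egalitarian.

### 4.3 Two Mechanisms

**Mechanism 1 (Egalitarian).** Return any egalitarian allocation for the reported profile.

The following is the divisible analogue of a theorem of [BEF21]. We include a proof for completeness.

**Proposition 1.** *Mechanism 1 is truthful, envy free and Pareto efficient on matroidal valuations.*

*Proof.* The set $N$ is tight, which gives efficiency. Fix $i$, let $T=\{k:e_k\le e_i\}$, and let $(T,X)$ be tight. If $j\in T$ then $v_i(E_j)\le e_j\le e_i$. If $j\notin T$ then (T2) gives $E_j\subseteq\overline X$, so $v_i(E_j)\le v_i(\overline X)\le e_i$. Hence $i$ envies nobody.

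Suppose a misreport by $i$ produces the egalitarian vector $e'$ and gives $i$ a true utility $y_i>e_i$. Put $y_k=e'_k$ for $k\ne i$. Then $y$ is feasible in the true profile. The set $T'=\{k:e'_k\le e_i\}$ omits $i$, so $y(T')=\rho(T')$ in the true profile. Therefore
$$y(T\cup T')+e(T\cap T')\le\rho(T\cup T')+\rho(T\cap T')\le e(T)+y(T').$$
This says $y(T\setminus T')\le e(T\setminus T')$. But $T\setminus T'$ contains $i$, and each of its members has $y_k>e_i\ge e_k$, a contradiction. ∎

**Mechanism 2 (Two Halves).** Given piecewise uniform reports, run Mechanism 1 separately on $[0,\frac12]$ and $[\frac12,1]$.

**Proposition 2.** *For every $n\ge2$, Mechanism 2 is truthful, envy free and Pareto efficient on piecewise uniform valuations, but is not egalitarian.*

*Proof.* Utilities add over the two halves, so truthfulness and envy freeness are inherited. All valued cake goes to agents who value it, which gives efficiency. If agent 1 values $[0,\frac12]$ and the others value everything, then agent 1 receives $1/(2n)$, whereas $e_1=1/n$. ∎

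## 5 Strategic Cake Cutting with Quotas

**Theorem 1.** *Let $\mathcal D$ be a set of matroidal valuations containing every quota valuation with at most $2n$ regions. Every deterministic mechanism on $\mathcal D$ that is truthful, envy free and Pareto efficient gives each agent $k$ utility $e_k$ at every profile.*

The difficulty is that truthfulness says nothing about how one agent's report affects the others. We shall therefore change a report only when that agent's own utility is wrong, and, until the last step, only in a way that keeps it wrong. Each change may move the rest of the error to other agents. We show that it eventually runs out of places to go.

### 5.1 Winners and Losers

Suppose some mechanism contradicts the theorem. Choose $\kappa\ge2n+1$ so that one offending profile has at most $\kappa$ cells per valuation. Restrict $\mathcal D$ to valuations with at most $\kappa$ cells, and take $K$ from Fact 3.

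Trim every portion to a clean subpiece of the same reported value. Truthful utilities are unchanged, while other agents' portions and the portions obtained by misreporting only shrink. So the three properties survive, and we may assume that the mechanism returns clean allocations.

Let $u_k$ be the length of agent $k$'s portion. Call $k$ a *winner* if $u_k>e_k$ and a *loser* if $u_k<e_k$. Every winner is rationed. By efficiency $u(N)=e(N)$, so a profile has a winner if and only if it has a loser. Call such a profile *bad*. Let $h$ be the least number of rationed agents in a bad profile.

We use truthfulness in the following form. If an agent changes their report from $v$ to $v'$, and their portion changes from $A$ to $A'$, then
$$|A|\ge v(A')\qquad\text{and}\qquad|A'|\ge v'(A).\tag{3}$$

**Lemma 2.** *In a profile with $h$ rationed agents, no rationed agent is a loser.*

*Proof.* Suppose $k$ is a rationed loser, and let $E$ be an egalitarian allocation. Let $k$ report the piecewise uniform valuation on $E_k$. This valuation is pointwise at most $v_k$ and $E$ remains clean, so tight sets stay tight and $e$ is unchanged.

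The new portion of $k$ lies in $E_k$ and so is clean for $v_k$. By (3), $k$ is still a loser. But $k$ is now sated, so we have a bad profile with $h-1$ rationed agents. ∎

In particular $h\le n-1$.

A *state* is a bad profile with $h$ rationed agents, together with a ladder for $e$. In a state, let $\gamma$ be the least positive difference between entries of $e$, or the length of the cake if all entries are equal. For a rationed agent $j$ define
$$g_j=v_j([0,1])-e_j,\qquad d_j=e_j-v_j(\overline{X_{\ell(j)}}),\qquad\sigma_j=|\operatorname{supp}v_j|-d_j.$$
Thus $g_j$ is the agent's unmet demand. By (T2), $d_j=|E_j\cap X_{\ell(j)}|$ for every egalitarian allocation $E$. So $\sigma_j$ measures how far the support extends beyond that part of $E_j$.

A state is *extremal* if it is best under the following criteria, in this order of priority:

1. the number of distinct entries of $e$ is largest;
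2. $\sum_l\#T_l$ is smallest;
3. the number of rationed $j$ with $d_j>0$ is largest;
4. the number of rationed $j$ with $g_j<\gamma/(nK)$ is largest;
5. the number of rationed $j$ with $\sigma_j<\gamma$ is largest.

These are bounded integers, so an extremal state exists.

### 5.2 The Losers of an Extremal State

**Lemma 3.** *Let $i$ be a loser in an extremal state. Then $i$ is sated and lies in $T_p$. With $l=\ell(i)$, every agent $j$ with $e_j=\lambda_l$ is rationed and has $d_j>0$. In particular $e_i\le\lambda_l-\gamma$.*

*Proof.* Agent $i$ is sated by Lemma 2. Since $T_p$ is tight, $u(T_p)\le e(T_p)$, and hence $u(N\setminus T_p)\ge e(N\setminus T_p)$. The agents outside $T_p$ are sated, so none of them is a loser. Thus $i\in T_p$.

Let $E$ be an egalitarian allocation. The piecewise uniform valuation on $E_i$ fits $i$, and by (3) reporting it leaves $i$ a loser. The state remains extremal, so we may assume that this is $v_i$.

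Let $J$ be the set of rationed agents with $e_j=\lambda_l$. Let $J'$ consist of those $j\in J$ for which every tight set containing $j$ contains $i$. For each $j\in J\setminus J'$, choose a tight pair containing $j$ but not $i$. Take the union of these pairs and $(T_{l-1},X_{l-1})$, where $(T_0,X_0)=(\emptyset,\emptyset)$, and intersect it with $(T_l,X_l)$. The result $(T',X')$ is a tight pair between rungs $l-1$ and $l$. It contains $J\setminus J'$ and omits $i$, so it also omits $J'$.

If $J'$ were empty, $(T',X')$ could replace rung $l$, contrary to criterion 2. So $J'\ne\emptyset$.

Obtain $e'$ from $e$ by subtracting $\varepsilon$ from $e_i$ and adding $\varepsilon/\#J'$ to each entry in $J'$. By (T3) and convexity, $e'$ is feasible for small $\varepsilon>0$. Take $\varepsilon$ also smaller than $\gamma/2$, than $e_i-u_i$ and than every $g_j$. Let $i$ report
$$\min(e_i-\varepsilon,\ |A\cap E_i|).$$
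Then $e'$ is still feasible, and its rationed agents are the same as before.

Each of $T',T_1,\dots,T_p$ contains all or none of $J'\cup\{i\}$. For these pairs the left side of (2) is unchanged and the right side has not increased, so they are tight for $e'$. The old rungs form a ladder for $e'$, with $(T',X')$ inserted before rung $l$ if $J'\ne J$. Hence $e'$ is the new egalitarian vector. By (3), $i$ receives at most $u_i<e'_i$, so we have a new state.

Distinct entries of $e$ remain distinct in $e'$. The entries in $J'$ have also separated from any other entry equal to $\lambda_l$. By criterion 1 there was no such entry, so $J'=J=\{k:e_k=\lambda_l\}$.

The new state therefore has the old ladder. It has $d_j>0$ for all $j\in J$, and the other $d_j$ are unchanged. By criterion 3, these $d_j$ were positive already. Finally $i\notin J$ and $e_i\le\lambda_l$, so $e_i\le\lambda_l-\gamma$. ∎

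### 5.3 The Winners of an Extremal State

A winner can reduce their demand to barely more than $e_j$ and remain a winner.

**Lemma 4 (Pruning).** *Let $j$ be a winner in a state and $E$ an egalitarian allocation. Let $B$ be a subpiece of $j$'s portion with $|B|=e_j+\tau$, where $\tau>0$. There is a quota valuation $v'$ with at most $2n$ regions that fits $j$ and satisfies:*

- *(a) $v'(B)=v'([0,1])=e_j+\tau$ and $\operatorname{supp}v'=B\cup E_j$;*
- *(b) every piece that is clean for $v'$ and has length at least $e_j$ contains all but at most $\tau$ of $B\cap E_j$.*

*Proof.* Let the *height* of a point be the number of indices $l\ge\ell(j)$ for which it lies outside $X_l$. There are at most $p+1\le n$ possible heights. For $l\ge\ell(j)$, cleanness of $B$ and (T2) give
$$|B\setminus X_l|\le v_j(\overline{X_l})=|E_j\setminus X_l|.$$
So for each $t\ge1$, the piece $B\setminus E_j$ has no more cake of height at least $t$ than $E_j\setminus B$ has.

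Lay these two pieces side by side, each in order of decreasing height, and cut both wherever either height changes. This partitions $E_j\setminus B$ into at most $2n-1$ pieces $E^r$, each matched with a piece $B^r\subseteq B\setminus E_j$ of the same length. Both have constant height, and the height of $B^r$ is at most that of $E^r$. The unmatched part $B^0$ of $B\setminus E_j$ has length $\tau$ and height zero.

Put $R=(B\cap E_j)\cup B^0$ and
$$v'(A)=|A\cap R|+\sum_r\min\big(|E^r|,\ |A\cap(B^r\cup E^r)|\big).$$
Both $B$ and $E_j$ are clean for $v'$, and (a) holds.

Let $l\ge\ell(j)$. Then $B^0\subseteq X_l$, and $B^r\subseteq X_l$ whenever $E^r\subseteq X_l$. Hence $v'(\overline{X_l})=|E_j\setminus X_l|$, and $v'$ fits $j$.

A clean piece $A$ satisfies $|A|\le e_j+\tau-|R\setminus A|$, which gives (b). ∎

To *prune* $j$ is to replace $v_j$ with this $v'$. By (3) and (a), $j$ remains a winner. Pruning preserves $d_j$. It increases neither $g_j$ nor $\sigma_j$, because $B$ and $E_j$ were clean for $v_j$. So it takes extremal states to extremal states.

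**Lemma 5.** *Every winner $j$ in an extremal state has $\sigma_j<\gamma$.*

*Proof.* Every winner $k$ has $g_k<\gamma/(nK)$, since otherwise pruning $k$ with a small $\tau$ would improve criterion 4. The winners' surpluses $u_k-e_k$ therefore sum to less than $\gamma/K$, and so do the losers' shortfalls.

Let $A_j$ be the portion of $j$. By Fact 3 there is an egalitarian allocation $E$ with $|A_j\triangle E_j|<\gamma$. Prune $j$ using this $E$ and $B=A_j$. Then add $Z=A_j\cap E_j$ to every $X_l$ with $l\ge\ell(j)$.

We check that the rungs stay tight, using (T2). The piece $Z$ is held in $E$ by $j\in T_l$. It lies in the region $R$, on which $v'$ is additive, so the required equality holds for $j$. For any other $k\in T_l$ we have $E_k\cap Z=\emptyset$, and so
$$|E_k\setminus X_l|\le v_k(\overline{X_l\cup Z})\le v_k(\overline{X_l})=|E_k\setminus X_l|.$$

In the new state $d_j$ has not decreased and is at least $|Z|$. The quantities of the other agents are unchanged. Moreover
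$$\sigma_j\le|A_j\cup E_j|-|Z|<\gamma.$$
The new state is at least as good under criteria 1–4. By criterion 5, $\sigma_j<\gamma$ held already. ∎

### 5.4 Proof of Theorem 1

Given a state and an egalitarian allocation $E$, say that an agent $i\in T_p$ is *guarded* with *allowance* $s>0$ if
$$v_i(A)=\min\Big(e_i,\ |A\cap E_i|+\min\big(s,\ |A\cap(X_{\ell(i)}\setminus E_i)|\big)\Big).\tag{4}$$
Such an agent is content with $E_i$, and is willing to swap up to $s$ of it for other cake in $X_{\ell(i)}$. Choose an extremal state and an egalitarian allocation with as many guarded agents as possible.

**Claim.** *For any such choice, every loser is guarded.*

*Proof.* Suppose the loser $i$ is not guarded. By Lemma 3, $i$ is sated and lies in $T_p$, so valuation (4) fits $i$. Let $i$ report it, with $0<s<e_i-u_i$.

The new portion has at most $s$ outside $E_i$. Its part inside $E_i$ is clean for the old valuation, so by (3) that part has length at most $u_i$. Thus $i$ is still a loser. The state is still extremal and has one more guarded agent, a contradiction. ∎

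Choose $c>0$ so that $4nc$ is smaller than each of the following:

- $\gamma$ and every allowance;
- the margin in every strict inequality that is counted in criteria 3–5.

We now run a procedure that *marks* rationed agents, starting with none marked. It maintains an extremal state and an egalitarian allocation $E$, with the same guarded agents throughout. Each marked agent $j$ has been pruned with some $\tau_j\le c/n$ and has $\sigma_j<\gamma$. The valuation of $j$ and the piece $E_j$ do not change after marking.

In each round, take a loser $i$. By the Claim, $i$ is guarded, say with allowance $s$. Let $l=\ell(i)$ and $J=\{j:e_j=\lambda_l\}$. We show that one case is impossible and that the other marks a new agent. There are only $h\le n-1$ agents to mark, so this gives a contradiction within $n$ rounds. A round will lower an allowance by at most $c$, so we always have $s>c$.

**Case one: some $j\in J$ is marked.** Let $B$ be the piece used in pruning $j$, and put $Z=B\cap E_j\cap X_l$. The piece $B\setminus Z$ lies in the part of $\operatorname{supp}v_j$ outside $E_j\cap X_l$, which has length $\sigma_j$. With Lemma 3 this gives
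$$|Z|\ge e_j+\tau_j-\sigma_j>e_j+\tau_j-\gamma\ge e_i+\tau_j.\tag{5}$$

Let $i$ report
$$w(A)=\min\big(e_i,\ |A\cap(E_i\cup Z)|\big),$$
and let $A'$ be the resulting allocation. Since $Z\subseteq X_l$, the valuation $w$ fits $i$. So $e$ is unchanged and there are still $h$ rationed agents.

By Lemma 2, $|A'_j|\ge e_j$. By Lemma 4(b), $A'_j$ contains all but at most $\tau_j$ of $Z$. Then (5) gives $w(A'_j)=e_i$, and envy freeness forces $w(A'_i)=e_i$.

Thus $A'_i$ is a subpiece of $E_i\cup Z$ of length $e_i$. Being disjoint from $A'_j$, it has at most $\tau_j<s$ in $Z$. By (4), $v_i(A'_i)=e_i>u_i$. Reporting $w$ is a profitable lie, so this case is impossible.

**Case two: nobody in $J$ is marked.** By Lemma 3, each $j\in J$ is rationed and has $d_j>0$. In fact $d_j>c$, as we verify below. For each $j\in J$, move a piece of length $c/\#J$ from $E_j\cap X_l$ to $E_i$. Call the resulting allocation $E'$ and its vector of lengths $e'$. Let $i$ report valuation (4) with $E'_i$, $e_i+c$ and $s-c$ in place of $E_i$, $e_i$ and $s$.

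The allocation $E'$ is clean, and its rationed agents are the same as before. The moved cake lies in $X_l$ and stays with members of $T_l$, while the members of earlier rungs are untouched. By (T2), all rungs remain tight. Members of $T_l\setminus J$ had $e_k\le\lambda_l-\gamma$, and $2c<\gamma$, so the rungs still form a ladder. Hence $E'$ is egalitarian, and the same agents are guarded.

The new portion of $i$ lies in $E_i\cup X_l$ and has at most $c+(s-c)=s$ outside $E_i$. If its length is $u'_i$, the old valuation values it at $\min(e_i,u'_i)$. By (3) this is at most $u_i<e_i$. Therefore
$$u'_i<e_i=e'_i-c.\tag{6}$$
In particular the new profile is bad, and we have a new state.

This state is extremal. Distinct entries of $e$ have stayed distinct. By criterion 1, equal entries have then stayed equal, so $\gamma$ has fallen by at most $2c$. The ladder is unchanged, and each of $d_j$, $g_j$ and $\sigma_j$ has changed by at most $c$.

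Over $n$ rounds, each inequality in criteria 3–5 thus loses at most $3nc$ of its margin, since pruning costs nothing. Every such inequality that held at the start still holds, and by extremality no new one can appear. This also shows that a positive $d_j$ always exceeds $c$, and that $\gamma$ always exceeds $2c$.

By (6), the winners' surpluses in the new state sum to more than $c$. Each marked agent has a surplus of at most $\tau_j\le c/n$. So some unmarked agent $j$ is a winner, and Lemma 5 gives $\sigma_j<\gamma$. Prune $j$ using $E'$ and some $\tau_j\le c/n$, and mark $j$. The state remains extremal, and the round is complete.

Case two cannot occur $n$ times, and case one cannot occur at all. This contradiction proves the theorem. ∎

## 6 Characterisations

### 6.1 Back to Piecewise Uniform Preferences

**Corollary 1.** *A mechanism satisfying the hypotheses of Theorem 1 gives the same utilities as the mechanism of [CLPP13] on every piecewise uniform profile.*

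*Proof.* Both are egalitarian on these profiles. ∎

These are the utilities that [Ian12] identifies with the well behaved equilibria of Length Game. His conjecture therefore holds for those mechanisms that extend to quota preferences with the three properties intact.

The mechanism of [CLPP13] discards cake that nobody wants, and [BHS20] showed that this can be avoided for two piecewise uniform agents. With quotas it cannot be avoided.

**Corollary 2.** *No mechanism satisfying the hypotheses of Theorem 1 always allocates the whole cake.*

*Proof.* Suppose one does, and let everyone report the piecewise uniform valuation on $[0,\frac12]$. Each agent receives $1/(2n)$ of that half. Some agent also receives a piece $W\subseteq[\frac12,1]$ of positive length.

Suppose this agent's true valuation is piecewise uniform on $[0,\frac12]\cup W$. By Theorem 1, the truth yields $\max\big(|W|,(\frac12+|W|)/n\big)$. This is less than the $1/(2n)+|W|$ obtained by lying. ∎

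### 6.2 Approximate Mechanisms and Indivisible Goods

Definitions 1 and 2 make sense for a finite set of indivisible goods, if $|A|$ counts goods and all parameters are integers. Formula (1) then describes a matroid rank function whose cells are classes of interchangeable goods. We let $e$ be the egalitarian vector that would result if the goods were divisible. An allocation is *EF1* if any envy towards a portion disappears on removing some single good from it.

**Theorem 2.** *For all $n\ge2$ and $\kappa\ge2n+1$ there is a constant $C=C(n,\kappa)$ with the following properties. Let $\mathcal D$ consist of matroidal valuations with at most $\kappa$ cells, and contain all quota valuations with at most $2n$ regions.*

- *(a) Suppose a deterministic cake cutting mechanism on $\mathcal D$ lets no agent gain more than $\varepsilon$ by lying, leaves envy of at most $\varepsilon$, and attains total utility at least $\rho(N)-\varepsilon$. Then every agent's utility is always within $C\varepsilon$ of $e_k$.*
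- *(b) For any number of indivisible goods, if a deterministic mechanism on $\mathcal D$ is truthful, EF1 and Pareto efficient, then every agent's utility is always within $C$ of $e_k$.*

*Proof.* In (a), the case $\varepsilon=0$ is Theorem 1. Otherwise rescale lengths so that $\varepsilon=1$. In (b), EF1 bounds envy by 1, and Pareto efficiency gives total utility $\rho(N)$ by the integral form of Fact 1 [Edm70]. In both settings, then, all three errors are at most 1.

Suppose no $C$ works in one of the settings. For each $\nu\in\mathbb N$, choose a resource, a domain, a mechanism and a profile at which some utility differs from $e_k$ by more than $\nu$. We combine these into an exact counterexample, in which bounded quantities count as zero.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $G$ be the group of real sequences modulo those that are bounded on a set in $\mathcal U$. Declare a class non-negative if its sequences are bounded below on a set in $\mathcal U$. Then $G$ is a non-trivial, divisible, totally ordered abelian group.

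A piece is now a sequence of pieces, and a report is a sequence of valuations from the chosen domains. The chosen mechanisms act coordinatewise. Lengths and values are read in $G$, and differences of length zero are ignored as before. Each report induces a valuation of the form (1) with $\kappa$ cells, some possibly empty. The combined mechanism is exactly truthful and envy free, and attains total utility $\rho(N)$.

Sections 4 and 5 use only the following, all of which hold here.

1. *A piece of length $a$ has a subpiece of any length between $0$ and $a$.* This holds even for goods, since rounding changes a length by a bounded amount.
2. *Every quota valuation with at most $2n$ regions can be reported.* Choose disjoint representatives for the regions and non-negative integer representatives for the parameters. Different reports may induce the same valuation. This is harmless, as the proof compares outcomes only through truthfulness.
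3. *Lengths can be added, subtracted, compared and divided by positive integers.* Each small quantity in the proof need only be less than finitely many positive ones. The Archimedean property is never used.
4. *Facts 1–3 and the standard properties of (1).* For given numbers of agents and cells, these are first-order sentences about the lengths of cells, the shares of cells and the values of the functions $f$, in the language of ordered abelian groups. They hold in $\mathbb R$. They therefore hold in $G$, because the theory of non-trivial divisible ordered abelian groups is complete [Mar02, Section 3.1]. Item 1 turns shares of cells into pieces.

So the proof of Theorem 1 applies, and the combined mechanism is egalitarian at every profile.

Now consider the sequence of chosen profiles. The class of the sequence of their egalitarian vectors is feasible. Each of its lower level sets is a lower level set in $\mathcal U$-almost every coordinate, and so is tight. By Fact 2, this class is the egalitarian vector over $G$. Every difference $u_k-e_k$ is thus bounded on a set in $\mathcal U$, contrary to the choice of the profiles. ∎

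The maximum Nash welfare mechanism of [BEF21] satisfies the hypotheses of (b). On these domains, every other mechanism satisfying them agrees with it to within $2C$ goods per agent, however many goods there are.

## 7 Conclusion

On piecewise uniform preferences the mechanism of [CLPP13] has truthful, envy free and efficient rivals. None of them survives the introduction of quotas. What is left is the egalitarian rule, and its symmetry between agents and between parts of the cake follows, at the level of utilities, from the three properties.

Several questions remain. Envy freeness entered the proof of Theorem 1 only once, in case one. Can it be weakened to equal treatment of equals, as Ching did for Sprumont's theorem? Our proof gives no explicit value for the constant in Theorem 2, and we do not know whether it must depend on $\kappa$. Finally, the argument relies on an agent being able to ask for the very piece they were given. It does not cover randomised mechanisms that are truthful only in expectation.
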